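\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ser}[1]{\R^{#1}\langle\langle X\rangle\rangle}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\mc}{\mathbin{\tilde{\circ}}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\W}{\mathcal{W}}

\title{Quasi-Linear Evaluation and Exact Worst-Case Convergence Domain
of the Antipode for the Multivariable Output Feedback Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generating series of a feedback connection of two Fliess operators is
determined by the antipode of a Fa\`a di Bruno type Hopf algebra. Gray,
Duffaut Espinosa and Ebrahimi-Fard gave a recursive algorithm for this
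antipode in the multivariable case, together with a radius of convergence.
Both results are improved here. First, when series are truncated by word
length or by Hopf algebra degree, all $N$ remaining coefficients of the
group inverse are computed in $O(N\log N(\log\log N)^2)$ arithmetic
operations, while at least $N$ are necessary. The same upper bound holds for
the feedback product of square systems. In contrast, for a fixed number of
inputs, the expanded antipode polynomials returned by the existing
algorithms, including the cancellation free ones, contain at least
$N^{2-o(1)}$ monomials in total. Second, for locally or globally convergent
series with given growth constants, and for every $L_p$ ball of inputs, the
exact worst-case time horizon for absolute convergence of the inverse is
found. The resulting radius of convergence is strictly larger than the known
one. For fixed growth constants, the ratio grows at least linearly with the
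number of inputs.
\end{abstract}

\section{Introduction}

When two systems described by Chen--Fliess series \cite{Fliess} are joined
in a feedback loop, the closed loop again has such a description
\cite{GrayLi}. Finding its generating series amounts to an inversion in the
output feedback group. Using a grading due to Foissy \cite{Foissy}, Gray,
Duffaut Espinosa and Ebrahimi-Fard proved in \cite{GDE} that the coordinate
maps of the multivariable group generate a connected graded Hopf algebra.
From this they obtained a fully recursive algorithm for the antipode
\cite[Theorem~5]{GDE}. They also derived a radius of convergence for the
inverse \cite[Theorems~6 and~7]{GDE} from the growth constants of Thitsa and
Gray \cite{TG}. The algorithm was later improved by a cancellation free
forest formula \cite{DEG} and by a recursion based on derivations \cite{EG}.
The available recursions were compared empirically in \cite{BGDE,Berlin},
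where their rapidly growing cost is the central concern. For commutative
power series in one variable, composition in quasi-linear time was achieved
by Kinoshita and Li \cite{KL}. No result of this kind seems to be known for
the output feedback group.

This paper makes two contributions. The first and main one is a quasi-linear
algorithm for evaluating the antipode. Suppose series are truncated by word
length or by degree, so that $N$ coefficients remain. Then the truncated
inverse is computed in $O(N\log N(\log\log N)^2)$ arithmetic operations,
uniformly in the number $m$ of inputs (Theorem~\ref{th:main}). This is
optimal up to the logarithmic factors. The algorithms in \cite{DEG,EG,GDE}
return the antipodes of the coordinate maps as sums of monomials, and for
fixed $m$ these sums are shown to have at least $N^{2-o(1)}$ terms in total,
even after like terms are collected (Theorem~\ref{th:expanded}). So the
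exponent falls from at least two to one, a gain that cannot be had by
removing cancellations. The new algorithm works in the Lyndon basis of the
shuffle algebra \cite{MR,Radford}, whose triangular structure is familiar in
control theory from Sussmann's product expansion \cite{Sussmann}. The key
point is that a word of length $n$ has only $O(\log n)$ Lyndon factors on
average. As a result, prefixing a letter reduces to a sparse triangular
system, and shuffling reduces to a convolution of low rank. The latter is
evaluated by the ranked M\"obius inversion of Bj\"orklund, Husfeldt, Kaski
and Koivisto \cite{BHKK,BHKK2}.

The second contribution concerns convergence. The growth constants in
\cite{GDE,TG} are sharp, but the radius is obtained from them through a
sufficient condition that treats all letters alike. Here the exact
worst-case horizon for absolute convergence of the inverse is computed on
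every $L_p$ ball, $1\le p\le\infty$. This is done for every coefficient
bound that depends only on word length and has a convergent, non-affine
exponential generating function (Theorem~\ref{th:horizon}). For both classes
considered in \cite{GDE}, with gain constant $K$, the true radius exceeds the
one given there by a factor of at least $1+m^2K/(1+m+mK)$. The use of a
maximal series and its finite escape time comes from \cite{TG}. The new step
is to solve the associated time-optimal control problem over the input ball.
Related sufficient conditions for Volterra series appear in \cite{HL}.

Section~\ref{sec:prelim} collects the required facts about Lyndon words and
Fliess operators. Section~\ref{sec:antipode} contains the algorithm, the
lower bound for expanded antipodes and the convergence analysis. The
feedback product is treated in Section~\ref{sec:feedback}, along with an
example, and Section~\ref{sec:concl} concludes.

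\section{Preliminaries}\label{sec:prelim}

Fix $m\ge1$ and the alphabet $X=\{x_0,x_1,\dots,x_m\}$. Write $X^*$ for the
set of words, $\emptyset$ for the empty word, $|\eta|$ for the length of
$\eta$, and $|\eta|_x$ for the number of occurrences of $x$ in $\eta$. A
series $c\in\ser{\ell}$ has components $c_i$ and coefficients
$(c,\eta)\in\R^\ell$, which are measured in the maximum norm. Its left shift
by a word $\xi$ is defined by $(\xi^{-1}c,\eta)=(c,\xi\eta)$, so that
\begin{equation}\label{eq:decomp}
c=(c,\emptyset)+\sum_{x\in X}x\,(x^{-1}c).
\end{equation}
The shuffle product of scalar series is the commutative and associative
product determined by $(c\sh d,\emptyset)=(c,\emptyset)(d,\emptyset)$ and
\begin{equation}\label{eq:leibniz}
x^{-1}(c\sh d)=(x^{-1}c)\sh d+c\sh(x^{-1}d),\qquad x\in X.
\end{equation}

The \emph{cost} of a computation is the number of additions, subtractions
and multiplications in a straight-line program that acts on the coefficients
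of the given series and on integer constants.

\subsection{Lyndon Words}

Order words lexicographically with $x_0<\dots<x_m$. A \emph{Lyndon word} is
a nonempty word that is strictly smaller than each of its nontrivial
rotations. Every word factors uniquely as a nonincreasing product of Lyndon
words \cite{Reutenauer}. Hence words correspond bijectively to finite
multisets of Lyndon words. Let $\eta(l)$ be the multiplicity of the Lyndon
word $l$ in the factorization of $\eta$. Sum, difference and inclusion of
multisets are written $\xi\oplus\nu$, $\eta\ominus\xi$ and
$\xi\preceq\eta$, respectively. Set
\[
\Omega(\eta)=\sum_l\eta(l),\qquad
\binom{\eta}{\xi}=\prod_l\binom{\eta(l)}{\xi(l)}.
\]
Define polynomials $P_\eta$ by induction on length. Put $P_\emptyset=1$, put
$P_l=xP_{l'}$ for a Lyndon word $l=xl'$ with $x\in X$, and for any other
word let $P_\eta$ be the shuffle product of the polynomials
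$P_l^{\sh\eta(l)}/\eta(l)!$. These polynomials form the dual of the
Poincar\'e--Birkhoff--Witt basis. Only the following property is needed.

\begin{thm}[{\cite{MR}, \cite[Chapter~5]{Reutenauer}}]\label{th:MR}
For every $\eta\in X^*$, the polynomial $P_\eta-\eta$ is an integer linear
combination of rearrangements of $\eta$ that are lexicographically smaller
than $\eta$.
\end{thm}

Every scalar series therefore has a unique expansion
$c=\sum_\eta\hat c(\eta)P_\eta$. The numbers $\hat c(\eta)$ will be called
its \emph{Lyndon coordinates}. The definition gives
\begin{equation}\label{eq:PP}
P_\xi\sh P_\nu=\binom{\xi\oplus\nu}{\xi}P_{\xi\oplus\nu},
\end{equation}
and consequently
\begin{equation}\label{eq:conv}
\widehat{c\sh d}\,(\eta)=\sum_{\xi\preceq\eta}\binom{\eta}{\xi}
\hat c(\xi)\,\hat d(\eta\ominus\xi).
\end{equation}

\subsection{Fliess Operators and the Output Feedback Group}

For an integrable input $u:[0,T]\to\R^m$ put $u_0=1$, $E_\emptyset[u]=1$ and
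$E_{x_i\eta}[u](t)=\int_0^tu_i(s)E_\eta[u](s)\,ds$. The Fliess operator
generated by $c$ is
\[
F_c[u](t)=\sum_{\eta\in X^*}(c,\eta)E_\eta[u](t).
\]
Iterated integrals multiply according to $E_\xi E_\nu=F_{\xi\sh\nu}$
\cite{Fliess}. The ball $B_p^m(R)[0,T]$ consists of the inputs with
$\max_{1\le i\le m}\|u_i\|_p\le R$.

Two composition products are used, and it is convenient to define them
together. For $d\in\ser m$ and $\epsilon\in\{0,1\}$, let
$c\mapsto c\circ_\epsilon d$ be the linear, ultrametrically continuous map
with $1\circ_\epsilon d=1$ and
\begin{equation}\label{eq:comp}
(x_0c)\circ_\epsilon d=x_0(c\circ_\epsilon d),\qquad
(x_jc)\circ_\epsilon d=\epsilon\,x_j(c\circ_\epsilon d)
+x_0\bigl(d_j\sh(c\circ_\epsilon d)\bigr)
\end{equation}
for $1\le j\le m$. It acts componentwise on vector-valued $c$. The product
$\circ=\circ_0$ generates the cascade $F_c\circ F_d$, and the modified
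product $\mc=\circ_1$ generates $F_c\circ(I+F_d)$. The symbol $\delta$
stands for the generating series of the identity operator $I$.

\begin{thm}[\cite{GDE,GrayLi}]\label{th:known}
The elements $\delta+c$, $c\in\ser m$, form a group under
$(\delta+c)\circ(\delta+d)=\delta+d+c\mc d$. The inverse of $\delta+c$ is
$\delta+c^{-1}$, where
\begin{equation}\label{eq:fix}
c^{-1}=(-c)\mc c^{-1}.
\end{equation}
Each coefficient of the iterates of $e\mapsto(-c)\mc e$ is eventually equal
to that of $c^{-1}$. The polynomial algebra $H$ on the coordinate maps
$a^i_\eta:c\mapsto(c_i,\eta)$ is a connected graded Hopf algebra with
$\deg a^i_\eta=|\eta|+|\eta|_{x_0}+1$, and its antipode satisfies
$(Sa^i_\eta)(c)=a^i_\eta(c^{-1})$.
\end{thm}

Since \eqref{eq:leibniz} and \eqref{eq:comp} involve no subtraction, the
iteration yields the following \emph{positivity property}, which is also
visible in the forest formula of \cite{DEG}: each coefficient of $(-c)^{-1}$
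is a polynomial in the coefficients of $c$ with nonnegative integer
coefficients.

A series is \emph{locally convergent} with growth constants $K,M>0$ if
$|(c,\eta)|\le KM^{|\eta|}|\eta|!$ for all $\eta$, and \emph{globally
convergent} if $|(c,\eta)|\le KM^{|\eta|}$ for all $\eta$. By
\cite[Theorems~6 and~7]{GDE}, the series $F_{c^{-1}}$ converges absolutely
and uniformly for inputs in $B_1^m(R)[0,T]$ when $\max\{R,T\}<r_0$, where
\begin{equation}\label{eq:r0}
r_0=\frac{1-mK\ln\left(1+\frac1{mK}\right)}{(m+1)M}
\qquad\text{and}\qquad
r_0=\frac{\ln\left(1+\frac1{mK}\right)}{(m+1)M}
\end{equation}
in the local and global cases, respectively.

\section{Antipode for Multivariable Output Feedback Group}
\label{sec:antipode}

Both natural truncations can be handled at once. Fix $\omega\in\{1,2\}$ and
define
\[
\wt(\eta)=\omega|\eta|_{x_0}+\sum_{j=1}^m|\eta|_{x_j},\qquad
\W_k=\{\eta\in X^*:\wt(\eta)\le k\}.
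\]
For $\omega=1$ the weight is the length, and for $\omega=2$ it equals
$\deg a^i_\eta-1$. The set $\W_k$ is closed downward under $\preceq$ and is
empty when $k<0$. By Theorem~\ref{th:MR}, the coefficients of a series on
$\W_k$ and its Lyndon coordinates on $\W_k$ determine each other. Fix a
truncation order $n\ge2$ and put
\[
N=m|\W_n|,\qquad \Lambda=1+\ln n.
\]
Let $q$ be the positive solution of $mq^{-1}+q^{-\omega}=1$. Then
$m<q\le m+1$ and $q>8/5$. Implied constants are absolute unless stated
otherwise. The first lemma makes precise the statement that words have few
Lyndon factors.

\begin{lem}\label{le:count}
For $0\le k\le n$ the following hold:
\begin{enumerate}
\item[(1)] The number $W_k$ of words of weight $k$ satisfies
$q^k/2\le W_k\le q^k$, and $|\W_k|\le3q^k$.
\item[(2)] $\sum_{\eta\in\W_k}\Omega(\eta)\le8\Lambda q^k$.
\item[(3)] At most $q^k$ pairs $(\xi,\nu)$ satisfy $\xi\oplus\nu\in\W_k$ and
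$\Omega(\xi\oplus\nu)>30\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $\omega=1$ then $W_k=q^k$. If $\omega=2$ then $W_0=1$,
$W_1=m\in[q/2,q]$ and $W_k=mW_{k-1}+W_{k-2}$. The sequence $q^k$ obeys the
same recursion, so the bounds follow by induction. Summing a geometric
series with ratio $1/q<5/8$ bounds $|\W_k|$.

(2) Put $\pi(\eta)=q^{-\wt(\eta)}$. By the choice of $q$, the values of
$\pi$ on the words of any fixed length sum to one. A Lyndon word of length
$j$ has $j$ distinct rotations, all of the same weight, and different Lyndon
words have no rotation in common. Summing over Lyndon words therefore gives
\begin{equation}\label{eq:mertens}
\sum_{|l|\le n}\pi(l)\le\sum_{j=1}^n\frac1j\le\Lambda.
\end{equation}
Removing $j$ copies of $l$ is a bijection from
$\{\eta\in\W_k:\eta(l)\ge j\}$ to $\W_{k-j\wt(l)}$. Since $\pi(l)<5/8$,
\[
\sum_{\eta\in\W_k}\Omega(\eta)
\le\sum_{|l|\le n}\sum_{j\ge1}3q^k\pi(l)^j
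\le8q^k\sum_{|l|\le n}\pi(l)\le8\Lambda q^k.
\]

(3) Let $\theta=6/5$. Each pair in question satisfies
\[
1\le q^k\theta^{-30\Lambda}\,\pi(\xi)\theta^{\Omega(\xi)}\,
\pi(\nu)\theta^{\Omega(\nu)}.
\]
Sum the right-hand side over all $\xi,\nu$ whose Lyndon factors have length
at most $n$. By unique factorization the result is
$q^k\theta^{-30\Lambda}\prod_{|l|\le n}(1-\theta\pi(l))^{-2}$. Now
$\theta\pi(l)\le3/4$, and $-\ln(1-t)\le2t$ on $[0,3/4]$. So by
\eqref{eq:mertens} the number of pairs is at most
$q^k\exp\bigl((4\theta-30\ln\theta)\Lambda\bigr)$. Finally,
$4\theta<5<30\ln\theta$.
\end{proof}

The recursion \eqref{eq:comp} alternates between shuffling and prefixing a
letter. The first operation is simple in Lyndon coordinates, the second is
simple in the basis of words, and the matrix relating these two bases is far
from sparse. The next lemma shows that prefixing can be done without leaving
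Lyndon coordinates.

\begin{lem}\label{le:prefix}
Let $e$ be a scalar series and $0\le k\le n$. Each of the following lists
can be computed from the other at cost $O(\Lambda q^k)$:
\begin{enumerate}
\item[(a)] the Lyndon coordinates of $e$ on $\W_k$;
\item[(b)] the number $(e,\emptyset)$ and, for every $x\in X$, the Lyndon
coordinates of $x^{-1}e$ on $\W_{k-\wt(x)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $Q_\emptyset=1$ and $Q_{x\nu}=xP_\nu$ for $x\in X$, $\nu\in X^*$. The
family $(Q_\eta)$ inherits the triangularity in Theorem~\ref{th:MR}. Hence
it is a basis, and
\begin{equation}\label{eq:PQ}
P_\eta=Q_\eta+\sum_{\xi<\eta}b_{\eta\xi}Q_\xi,
\end{equation}
where the $b_{\eta\xi}$ are integers and $\xi$ runs over rearrangements of
$\eta$. By \eqref{eq:decomp}, list (b) consists exactly of the coordinates
$\check e(\xi)$, $\xi\in\W_k$, in the expansion
$e=\sum_\xi\check e(\xi)Q_\xi$.

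For a Lyndon word $l$, the shift $x^{-1}P_l$ equals $P_{l'}$ if $l=xl'$ and
is zero if $l$ does not begin with $x$. Applying \eqref{eq:decomp} and the
Leibniz rule \eqref{eq:leibniz} to the product that defines $P_\eta$,
$\eta\ne\emptyset$, gives
\[
P_\eta=\sum_{\substack{l=xl'\ \text{Lyndon}\\ \eta(l)>0}}
x\,(P_{l'}\sh P_{\eta\ominus l}).
\]
By \eqref{eq:PP}, each summand is a multiple of the single basis element
$Q_{x\nu}$ with $\nu=l'\oplus(\eta\ominus l)$. Thus \eqref{eq:PQ} has at
most $\Omega(\eta)$ nonzero terms. The two lists are related by
\[
\check e(\xi)=\hat e(\xi)+\sum_{\eta>\xi}b_{\eta\xi}\,\hat e(\eta),
\qquad\xi\in\W_k.
\]
These equations give (b) from (a) directly. They give (a) from (b) by back
substitution in decreasing lexicographic order. Either way, two operations
are spent on each nonzero $b_{\eta\xi}$, and Lemma~\ref{le:count}(2) bounds
the total by $16\Lambda q^k$.
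\end{proof}

\begin{exam}
For $\eta=x_1^jx_0^j$ with $j\ge1$, the polynomial $P_\eta=x_1^j\sh x_0^j$
contains $\binom{2j}{j}$ words. Its expansion \eqref{eq:PQ} has only two
terms, namely $P_\eta=Q_\eta+Q_{x_0x_1^jx_0^{j-1}}$.
\end{exam}

The shuffle product is considered next. Formula \eqref{eq:conv} resembles a
Dirichlet convolution, with Lyndon words in the role of primes. The identity
\eqref{eq:ranked} below is the multiset form of the one in \cite{BHKK}. Its
use for Dirichlet convolution of integer sequences is algorithmic folklore.

\begin{lem}\label{le:shuffle}
Let $0\le k\le n$. From the Lyndon coordinates of scalar series $c$ and $d$
on $\W_k$, those of $c\sh d$ on $\W_k$ can be computed at cost
$O(\Lambda^2q^k)$.
\end{lem}

\begin{proof}
For the words with $\Omega(\eta)>30\Lambda$, evaluate \eqref{eq:conv}
directly. By Lemma~\ref{le:count}(3), this costs $O(q^k)$ in total.

For the remaining words, introduce the transform
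\[
(Z\varphi)(\eta)=\sum_{\xi\preceq\eta}\binom\eta\xi\varphi(\xi)
\]
on functions $\varphi:\W_k\to\R$. It is the product, over the Lyndon words
$l\in\W_k$, of the commuting invertible operators $Z_l$ given by
\[
(Z_l^{\pm1}\varphi)(\eta)=\sum_{j=0}^{\eta(l)}(\pm1)^j\binom{\eta(l)}{j}
\varphi(\eta\ominus l^j).
\]
The entry $\eta$ of $Z_l^{\pm1}\varphi$ costs at most $2\eta(l)$ operations.
In particular, it costs nothing when $\eta(l)=0$. By
Lemma~\ref{le:count}(2), both $Z$ and $Z^{-1}$ cost $O(\Lambda q^k)$.

Let $\varphi^{[i]}$ agree with $\varphi$ where $\Omega=i$ and vanish
elsewhere. The claim is that, whenever $\Omega(\eta)=r$,
\begin{equation}\label{eq:ranked}
\widehat{c\sh d}\,(\eta)=
Z^{-1}\Bigl(\sum_{i+j=r}(Z\hat c^{[i]})\,(Z\hat d^{[j]})\Bigr)(\eta),
\end{equation}
where the products are pointwise. To see this, label the $r$ Lyndon factors
of $\eta$ by a set $J$. For $A\subseteq J$, let $\eta_A$ be the word whose
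factors are those labeled by $A$. Then
$(Z^{\pm1}\varphi)(\eta_A)=\sum_{B\subseteq A}(\pm1)^{|A|-|B|}
\varphi(\eta_B)$, so the right-hand side of \eqref{eq:ranked} equals
\[
\sum_{\substack{B,C\subseteq J\\|B|+|C|=r}}\hat c(\eta_B)\hat d(\eta_C)
\sum_{B\cup C\subseteq A\subseteq J}(-1)^{r-|A|}.
\]
The inner sum is one if $B\cup C=J$ and zero otherwise. As $|B|+|C|=r$, the
surviving terms are those with $C=J\setminus B$, and their sum is
\eqref{eq:conv}.

Evaluating \eqref{eq:ranked} for all $r\le30\Lambda$ takes $O(\Lambda)$
transforms and $O(\Lambda^2)$ pointwise sums and products of functions on
$\W_k$. The cost is $O(\Lambda^2q^k)$.
\end{proof}

Together these lemmas yield a fast change of basis and fast composition.

\begin{lem}\label{le:compose}
Let $c$ be a scalar series, $d\in\ser m$, $\epsilon\in\{0,1\}$ and
$0\le k\le n$.
\begin{enumerate}
\item[(1)] Conversion in either direction between the coefficients of $c$ on
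$\W_k$ and its Lyndon coordinates on $\W_k$ costs $O(n\Lambda q^k)$.
\item[(2)] From the coefficients of $c$ on $\W_k$ and the Lyndon coordinates
of $d_1,\dots,d_m$ on $\W_{k-\omega}$, the Lyndon coordinates of
$c\circ_\epsilon d$ on $\W_k$ can be computed at cost $O(n\Lambda^2q^k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Both parts process every prefix $\xi\in\W_k$ once, to order
$k_\xi=k-\wt(\xi)$. By Lemma~\ref{le:count}(1),
\begin{equation}\label{eq:levels}
\sum_{\xi\in\W_k}q^{k_\xi}=\sum_{j=0}^kW_jq^{k-j}\le(n+1)q^k.
\end{equation}

(1) The series $\xi^{-1}c$ has constant term $(c,\xi)$, and its shift by $x$
is $(\xi x)^{-1}c$. Apply Lemma~\ref{le:prefix} to $\xi^{-1}c$ on
$\W_{k_\xi}$. Going from (b) to (a) in order of decreasing $|\xi|$ turns
coefficients into Lyndon coordinates. Going from (a) to (b) in order of
increasing $|\xi|$ does the reverse. The cost follows from
\eqref{eq:levels}.

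(2) Put $e_\xi=(\xi^{-1}c)\circ_\epsilon d$. By \eqref{eq:decomp} and
\eqref{eq:comp},
\begin{equation}\label{eq:prefixrec}
(e_\xi,\emptyset)=(c,\xi),\qquad
x_j^{-1}e_\xi=\epsilon\,e_{\xi x_j}\quad(j\ge1),\qquad
x_0^{-1}e_\xi=e_{\xi x_0}+\sum_{j=1}^md_j\sh e_{\xi x_j}.
\end{equation}
Compute $\hat e_\xi$ on $\W_{k_\xi}$ in order of decreasing $|\xi|$. When
$\xi$ is reached, $\hat e_{\xi x_0}$ is known on $\W_{k_\xi-\omega}$, and
each $\hat e_{\xi x_j}$, $j\ge1$, is known on
$\W_{k_\xi-1}\supseteq\W_{k_\xi-\omega}$. So \eqref{eq:prefixrec} produces
list (b) of Lemma~\ref{le:prefix} for $e_\xi$ using $m$ shuffle products and
$m$ sums on $\W_{k_\xi-\omega}$. That lemma then gives $\hat e_\xi$ on
$\W_{k_\xi}$. Since $m<q$, Lemmas~\ref{le:prefix} and~\ref{le:shuffle} bound
the cost of this step by
\[
O(m\Lambda^2q^{k_\xi-\omega}+\Lambda q^{k_\xi})=O(\Lambda^2q^{k_\xi}).
\]
Now sum over $\xi$ using \eqref{eq:levels}, and note that
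$e_\emptyset=c\circ_\epsilon d$.
\end{proof}

The main result can now be stated.

\begin{thm}\label{th:main}
Let $m\ge1$, $n\ge2$ and $\omega\in\{1,2\}$. Given the $N$ coefficients of
any $c\in\ser m$ on $\W_n$, the following algorithm computes all the values
$(Sa^i_\eta)(c)$ with $1\le i\le m$ and $\eta\in\W_n$:
\begin{enumerate}
\item[i.] For $k=0,1,\dots,n$, obtain the Lyndon coordinates of $c^{-1}$ on
$\W_k$ by applying Lemma~\ref{le:compose}(2) to each component of
$(-c)\mc c^{-1}$.
\item[ii.] Convert the result for $k=n$ into coefficients by
Lemma~\ref{le:compose}(1).
\end{enumerate}
Its cost is
\[
O(Nn\log^2n)=O\bigl(N\log N(\log\log N)^2\bigr),
\]
with absolute implied constants. Every straight-line program for this task
has cost at least $N$.
\end{thm}

\begin{proof}
Stage $k$ of step i needs the Lyndon coordinates of $c^{-1}$ only on
$\W_{k-\omega}$. This set is either empty or was treated at an earlier
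stage. By \eqref{eq:fix} and induction on $k$, every stage is correct.
Forming $-c$ costs $N$ operations. Since $q>8/5$, the two steps cost
\[
\sum_{k=0}^nO(mn\Lambda^2q^k)+O(mn\Lambda q^n)=O(mn\Lambda^2q^n).
\]
Lemma~\ref{le:count}(1) gives $mq^n\le2N$, and hence also $n=O(\log N)$.
This proves the upper bound.

By \eqref{eq:fix}, the linear part of the polynomial $Sa^i_\eta$ is
$-a^i_\eta$. So the $N$ outputs are distinct, and none of them is an input
or a constant. Each must be the result of a different operation.
\end{proof}

The program depends only on $(m,n,\omega)$ and uses no division. Its
constants are built from binomial coefficients, and its instructions are
read off from Lyndon factorizations. The threshold $30\Lambda$ makes
Lemma~\ref{le:shuffle} an asymptotic device. For moderate $n$ one can
instead evaluate all of \eqref{eq:conv} directly. There are at most
$3(k+1)q^k$ terms on $\W_k$, so the total cost becomes $O(Nn^2)$.

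\begin{exam}
Let $m=\omega=1$ and $c=-1+b$, where $b$ is supported on words of length
$n$. By \eqref{eq:fix}, the part of $c^{-1}$ of length $n$ is obtained from
$-b$ by the substitution $x_1\mapsto x_0+x_1$. If words are identified with
the sets of positions of $x_1$, this substitution is the zeta transform of
the Boolean lattice. The classical fast algorithm for that transform uses
$n2^{n-1}$ additions \cite{BHKK}. Theorem~\ref{th:main} thus evaluates the
whole nonlinear antipode within a factor $O(\log^2n)$ of the classical cost
of this linear special case.
\end{exam}

The next theorem shows that no method which writes the antipode as a sum of
monomials can come close, whether or not it is free of cancellations.

\begin{thm}\label{th:expanded}
Fix $m$ and $\omega$. After like terms are collected, the polynomials
$Sa^1_\eta$, $\eta\in\W_n$, have altogether at least
\[
N^2\exp\bigl(-O(\sqrt n\log n)\bigr)=N^{2-o(1)}
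\]
nonzero terms as $n\to\infty$. The implied constant depends on $m$.
\end{thm}

\begin{proof}
Regard the coefficients of $c$ as the indeterminates $a^i_\eta$, and let
$e=(-c)^{-1}$. Then $(e_1,\eta)$ has the same monomials as $Sa^1_\eta$. For
two such series write $e\ge e'$ if every coefficient of $e-e'$ is a
polynomial with nonnegative coefficients. The positivity property says that
$e\ge0$. Therefore $e=c\mc e\ge c\mc0=c$, and in turn $e\ge c\mc c$. By
\eqref{eq:leibniz}, $c_1\sh(x_0b)\ge x_0(c_1\sh b)$ for every $b\ge0$.
Induction on $r$ in \eqref{eq:comp} then gives
$x_1^r\mc c\ge x_0^rc_1^{\sh r}$, so that
\[
e_1\ge a^1_{x_1^r}\,x_0^r\,c_1^{\sh r}.
\]
Consequently, the monomial
\begin{equation}\label{eq:monomial}
a^1_{x_1^r}\,a^1_{\alpha_1}\cdots a^1_{\alpha_r}
\end{equation}
occurs in $Sa^1_{x_0^r\gamma}$ whenever the word $\gamma$ occurs in
$\alpha_1\sh\cdots\sh\alpha_r$.

Let $n\ge9$, $h=\lfloor\sqrt n\rfloor$ and $k=\lfloor n/h\rfloor-2$. The
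words of weight $h$ fall into at most $(h+1)^{m+1}$ classes under
rearrangement. Some class $Y$ therefore has
$|Y|\ge q^h/(2(h+1)^{m+1})$. Let $r\le h$ be the common length of its words.
Choose $\beta_1,\dots,\beta_k,\gamma_1,\dots,\gamma_k\in Y$ arbitrarily.
Form the $r\times k$ array of letters with columns $\beta_1,\dots,\beta_k$,
and call its rows $\alpha_1,\dots,\alpha_r$. Read the array column by
column, taking the entries of column $j$ in an order that spells $\gamma_j$.
This preserves the order within each row, so
$\gamma=\gamma_1\cdots\gamma_k$ occurs in $\alpha_1\sh\cdots\sh\alpha_r$.
Moreover, $\wt(x_0^r\gamma)\le(k+2)h\le n$.

The word $x_0^r\gamma$ determines the $\gamma_j$, and the monomial
\eqref{eq:monomial} determines the array up to a permutation of its rows.
Hence there are at least $|Y|^{2k}/h!$ distinct pairs consisting of a word
$\eta\in\W_n$ and a monomial of $Sa^1_\eta$. Since $kh\ge n-3h$ and
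$k=O(\sqrt n)$, this number is at least
$q^{2n}\exp(-O(\sqrt n\log n))$. Finally, $mq^n/2\le N\le3mq^n$.
\end{proof}

The rest of this section concerns the convergence of $F_{c^{-1}}$. Let
$w_0,w_1,\ldots\ge0$ be such that
\[
f(z)=\sum_{k\ge0}w_k\frac{z^k}{k!}
\]
has radius of convergence $\rho\in(0,\infty]$ and is not an affine function.
Put $g=1+mf$. Then $g$ is increasing on $[0,\rho)$ and
$\int_0^\rho dz/g(z)<\infty$. Consider the class
\[
\mathcal C_f=\{c\in\ser m:|(c,\eta)|\le w_{|\eta|}\text{ for all }
\eta\in X^*\}.
\]
The locally and globally convergent classes correspond to $f(z)=K/(1-Mz)$
and $f(z)=Ke^{Mz}$, respectively. For $R>0$, define the \emph{horizon}
$T_p(R)$ as the supremum of those $T\ge0$ for which $F_{c^{-1}}[u]$
converges absolutely and uniformly on $[0,T]$ for every $c\in\mathcal C_f$
and every $u\in B^m_p(R)[0,T]$.

For a locally integrable $v\ge0$ on $[0,\infty)$, the unique solution of
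\begin{equation}\label{eq:ode}
\dot z=g(z)+v(t),\qquad z(0)=0
\end{equation}
increases to $\rho$ in a finite time, denoted by $\tau(v)$. As in \cite{TG},
this escape time is linked to a maximal series. Let $\bar c\in\ser m$ have
$(\bar c_i,\eta)=w_{|\eta|}$ for all $i$ and $\eta$, and put
$\bar e=(-\bar c)^{-1}$. The components of $\bar e=\bar c\mc\bar e$ are equal
to each other and have nonnegative coefficients.

\begin{lem}\label{le:escape}
Let $u_1,\dots,u_m\ge0$ be locally integrable on $[0,\infty)$, and put
$v=u_1+\dots+u_m$. Then $F_{\bar e_1}[u](T)$ is finite if $T<\tau(v)$ and
infinite if $T>\tau(v)$.
\end{lem}

\begin{proof}
All terms are nonnegative and nondecreasing in time, so sums can be taken in
$[0,\infty]$. In particular, $f(z)$ denotes the sum of its power series for
every $z\ge0$. Suppose $d$ has nonnegative coefficients and $F_d[u](T)$ is
finite. Induction on $|\eta|$, using \eqref{eq:comp}, the shuffle identity
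for iterated integrals and Tonelli's theorem, gives
$F_{\eta\mc d}[u]=E_\eta[u+F_d[u]]$ on $[0,T]$. For any input $\tilde u$,
induction on $k$ gives
\[
\sum_{|\eta|=k}E_\eta[\tilde u](t)=\frac1{k!}
\Bigl(t+\sum_{i=1}^m\int_0^t\tilde u_i\,ds\Bigr)^k.
\]
If, in addition, the components of $d$ are equal, it follows that
\begin{equation}\label{eq:picard}
F_{\bar c_1\mc d}[u](t)=
f\Bigl(\int_0^t\bigl(1+v+mF_{d_1}[u]\bigr)\,ds\Bigr),\qquad0\le t\le T.
\end{equation}

Let $T<\tau(v)$, and define $e^{(0)}=0$ and $e^{(j+1)}=\bar c\mc e^{(j)}$.
The solution of \eqref{eq:ode} satisfies $z(t)=\int_0^t(1+v+mf(z))\,ds$. So
\eqref{eq:picard} and induction show that $F_{e_1^{(j)}}[u]\le f(z)$ on
$[0,T]$ for all $j$. Since $e^{(j)}\to\bar e$ coefficientwise, Fatou's lemma
yields $F_{\bar e_1}[u](T)\le f(z(T))<\infty$.

Conversely, suppose $y=F_{\bar e_1}[u]$ is finite at $T$. Then
$\zeta(t)=\int_0^t(1+v+my)\,ds$ is finite and strictly increasing on
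$[0,T]$. Equation \eqref{eq:picard} with $d=\bar e$ gives $y=f(\zeta)$.
Hence $\zeta(T)\le\rho$, and $\zeta$ solves \eqref{eq:ode} on $[0,T)$ with
values in $[0,\rho)$. By uniqueness, $T\le\tau(v)$.
\end{proof}

\begin{thm}\label{th:horizon}
Let $f$ be as above, $R>0$ and $a=mR$. Then
\[
T_1(R)=\int_{\min\{a,\rho\}}^\rho\frac{dz}{g(z)},\qquad
T_\infty(R)=\int_0^\rho\frac{dz}{g(z)+a}.
\]
For $1<p<\infty$ and $\lambda>0$, let $\sigma_\lambda(z)$ be the unique
positive solution of $(p-1)\sigma^p+p\,g(z)\sigma^{p-1}=\lambda$. There is a
unique $\lambda$ such that
\begin{equation}\label{eq:lambda}
\int_0^\rho\frac{\sigma_\lambda(z)^p}{g(z)+\sigma_\lambda(z)}\,dz=a^p,
\end{equation}
and for this value
\[
T_p(R)=\int_0^\rho\frac{dz}{g(z)+\sigma_\lambda(z)}.
\]
\end{thm}

\begin{proof}
Let $\tau_*=\inf\{\tau(v):v\ge0,\ \|v\|_p\le a\}$. It is first shown that
$T_p(R)=\tau_*$. Take $c\in\mathcal C_f$ and $u\in B^m_p(R)[0,T]$, extended
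by zero, and let $|u|$ have components $|u_i|$. The positivity property gives
\[
\bigl|(c^{-1},\eta)E_\eta[u](t)\bigr|\le(\bar e_1,\eta)E_\eta[|u|](T),
\qquad0\le t\le T.
\]
The function $\sum_{i=1}^m|u_i|$ has $L_p$ norm at most $a$. So for
$T<\tau_*$, Lemma~\ref{le:escape} and the Weierstrass test give absolute and
uniform convergence. If $T>\tau_*$, choose an admissible $v$ with
$\tau(v)<T$. The series then diverges at time $T$ for $c=-\bar c$ and
$u_i=v/m$.

It remains to compute $\tau_*$. Each lower bound below comes from the
identity
\[
\int_0^\rho\psi(z)\,dz=\int_0^{\tau(v)}\psi(z)\,(g(z)+v)\,dt,
\]
valid along \eqref{eq:ode} for continuous $\psi\ge0$ on $[0,\rho)$.

If $p=\infty$, take $\psi=1/(g+a)$. The integrand on the right is at most
one, with equality for $v=a$.

If $p=1$, a pulse of height $a/t_1$ on $[0,t_1]$ brings $z$ to
$\min\{a,\rho\}$ by time $t_1$. Letting $t_1\to0$ shows that $\tau_*$ is at
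most the stated value, which settles the case $a\ge\rho$. For $a<\rho$, take
$\psi(z)=1/g(\max\{z,a\})$. Then $\psi\cdot(g+v)\le1+v/g(a)$, and so
\[
\frac a{g(a)}+\int_a^\rho\frac{dz}{g(z)}\le\tau(v)+\frac a{g(a)}.
\]
This is the matching lower bound.

Finally, let $1<p<\infty$. For fixed $z$, the number $\sigma_\lambda(z)$
increases continuously and strictly from $0$ to $\infty$ with $\lambda$, and
so does the integrand in \eqref{eq:lambda}. That integrand is at most
$\lambda/((p-1)g(z))$, which is integrable. By dominated and monotone
convergence, \eqref{eq:lambda} has exactly one solution $\lambda$. Take
$\psi=p\sigma_\lambda^{p-1}$. Young's inequality gives
$\psi v\le v^p+(p-1)\sigma_\lambda^p$, and thus
\[
\psi\cdot(g+v)\le\lambda+v^p,
\]
with equality when $v=\sigma_\lambda(z)$. Therefore
$\int_0^\rho\psi\,dz\le\lambda\tau(v)+a^p$ for every admissible $v$. Now use
the control $v=\sigma_\lambda(z)$ until the escape time and $v=0$
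afterwards. By \eqref{eq:lambda} it has $\|v\|_p=a$, so it achieves equality
and is optimal. Its escape time is $\int_0^\rho dz/(g+\sigma_\lambda)$.
\end{proof}

For comparison with \eqref{eq:r0}, let $r_*$ be the largest number such that
$\max\{R,T\}<r_*$ guarantees absolute and uniform convergence of
$F_{c^{-1}}[u]$ for all $c\in\mathcal C_f$ and $u\in B_1^m(R)[0,T]$.

\begin{coro}\label{co:radius}
For the locally convergent series with growth constants $K,M$,
\[
T_1(R)=\frac1M\Bigl(s-mK\ln\Bigl(1+\frac s{mK}\Bigr)\Bigr),\qquad
s=\max\{0,1-mMR\}.
\]
For the globally convergent series with growth constants $K,M$,
\[
T_1(R)=\frac1M\ln\Bigl(1+\frac{e^{-mMR}}{mK}\Bigr),
\]
which is positive for every $R$. In both cases $r_*$ is the unique solution
of $T_1(r)=r$, and
\[
r_*\ge\Bigl(1+\frac{m^2K}{1+m+mK}\Bigr)r_0.
\]
\end{coro}

\begin{proof}
The two formulas follow by evaluating the first integral in
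Theorem~\ref{th:horizon}. The function $T_1$ is continuous and
nonincreasing, and its limit at zero is $(m+1)r_0>0$. This gives the
description of $r_*$. Since $g\ge1+mK$,
\[
r_*=T_1(r_*)\ge(m+1)r_0-\frac{mr_*}{1+mK},
\]
and solving for $r_*$ completes the proof.
\end{proof}

The corollary is consistent with the sharpness of the growth constants in
\cite{GDE,TG}. Those constants equal $1/T_1(0^+)$, so they describe the
domain of convergence in the limit of zero input.

\section{Feedback Product}\label{sec:feedback}

Place $F_c$ in the forward path and $F_d$ in the feedback path, where
$c,d\in\ser m$, so that $y=F_c[u+F_d[y]]$. By \cite[Theorem~8]{GDE}, the map
$u\mapsto y$ is generated by the feedback product
\begin{equation}\label{eq:feedback}
c@d=c\mc(-d\circ c)^{-1}.
\end{equation}
Every operation in this formula is covered by the previous section.

\begin{thm}\label{th:feedback}
Let $m\ge1$, $n\ge2$ and $\omega\in\{1,2\}$. From the coefficients of
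$c,d\in\ser m$ on $\W_n$, the $N$ coefficients on $\W_n$ of each of
$c\circ d$, $c\mc d$ and $c@d$ can be computed at cost
$O(N\log N(\log\log N)^2)$, with an absolute implied constant.
\end{thm}

\begin{proof}
To find $c\circ_\epsilon d$, convert the $m$ components of $d$ to Lyndon
coordinates, apply Lemma~\ref{le:compose}(2) to the $m$ components of $c$,
and convert back. The cost is $O(mn\Lambda^2q^n)=O(Nn\log^2n)$. By
\eqref{eq:feedback}, the feedback product requires two such compositions,
one change of sign and one application of Theorem~\ref{th:main}.
\end{proof}

Nonsquare systems are handled by adding unused letters and zero outputs.
Then $m$ is the larger of the two input dimensions, and $N$ refers to the
padded series.

\begin{exam}
In the differential axle example of \cite{GDE} one has $m=2$, and
$-d\circ c$ is globally convergent with $K=20$ and $M=1$. The series
$(-d\circ c)^{-1}$ generates the signal that is fed back to the plant. For
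this series, \eqref{eq:r0} gives
\[
r_0=\tfrac13\ln(41/40)\approx0.0082.
\]
By Corollary~\ref{co:radius}, the exact radius for the same class solves
$r=\ln(1+e^{-2r}/40)$, so $r_*\approx0.0236$. The corollary also covers
reference inputs far outside either radius. For instance, every input with
$\max_i\|u_i\|_1\le1$ yields an absolutely and uniformly convergent series
on $[0,T]$ when $T<\ln(1+e^{-2}/40)\approx0.00338$.
\end{exam}

\section{Conclusions}\label{sec:concl}

For truncation by word length or by degree, the antipode of the
multivariable output feedback Hopf algebra was evaluated in a quasi-linear
number of arithmetic operations, as was the feedback product of square
systems. For a fixed number of inputs, expanding the antipode into monomials
was shown to require at least almost quadratic size. In addition, the
worst-case horizon for absolute convergence of the inverse was determined on
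every $L_p$ ball, which enlarges the known radius of convergence for both the
locally and the globally convergent class. The gap between $N$ and
$N\log N(\log\log N)^2$ remains open, and the bit complexity and numerical
stability of the algorithm were not studied.

\end{document}
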